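\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\CA}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
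\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\sA}{\mathsf A}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2em,itemsep=3pt,topsep=4pt}

\title{\bfseries Entropy inequalities for quantum convolution\\ beyond submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy gained by convolving a base block of quantum states with further inputs is a polymatroid rank function, as it is for sums of independent random variables. We determine which polymatroids occur, up to scaling and closure, and find that the two theories differ. Sums generate the polymatroid duals of Shannon entropy functions. Discrete quantum convolutions, with the prime local dimension and the base block allowed to vary, generate all monotone functions in the cone of conditional von Neumann entropies. At one fixed prime, for any weights whose squares have distinct subset sums, they generate this cone up to modular functions. Consequently, an explicit linear inequality holds for the subset sums of any five independent random variables but fails for suitably weighted convolutions of five quantum states, in every sufficiently large prime dimension. No linear inequality between entropy gains does so with fewer inputs. In the opposite direction, for a fixed number of added inputs in local dimension $d$, the distance of the entropy gains from the classical cone is at most $O(d)$ times the smallest gain of a single input. With five or more added inputs, the order $d$ is optimal.
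\end{abstract}

\section{Introduction}

The entropy method in additive combinatorics studies sumsets through the entropies of sums of independent random variables \cite{Ruzsa,Tao}. Many of its direct results concern one set function. For independent, finitely supported $X_0,\ldots,X_r$ in an abelian group, put
\begin{equation}\label{sum-gain}
 g(J)=H\Big(X_0+\sum_{j\in J}X_j\Big)-H(X_0),\qquad J\subseteq[r]=\{1,\ldots,r\}.
\end{equation}
This function is monotone and submodular, and Madiman, Marcus, and Tetali \cite{MMT} obtained entropic Pl\"unnecke--Ruzsa inequalities from these properties.

Bu, Gu, and Jaffe \cite{BGJ,BGJRuzsa} introduced a convolution of qudit states and conjectured that it behaves in the same way. Goodarzi \cite{Goodarzi} recently proved this. He attached a weight to each input, defined a convolution $\CA_A$ for each admissible set $A$ of inputs, and showed that
\begin{equation}\label{intro-gain}
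 g(J)=S(\CA_{R\cup J})-S(\CA_R)
\end{equation}
extends to a monotone submodular function for every admissible base block $R$. Thus every consequence of the polymatroid axioms for \eqref{sum-gain} has a quantum version.

In this paper, we ask which polymatroids arise from \eqref{intro-gain}. In particular, does \emph{every} linear inequality for the gains \eqref{sum-gain} hold for quantum convolution? The answer to the second question is no. Writing $g_{13}$ for $g(\{1,3\})$, and so on, we show that
\begin{equation}\label{intro-inequality}
 g_3+4g_4+g_{12}+g_{124}+2g_{134}+2g_{234}\le g_{13}+g_{23}+3g_{14}+3g_{24}+3g_{34}
\end{equation}
holds for sums in every abelian group and fails for quantum convolutions. We obtain this by identifying the cones generated by \eqref{sum-gain} and \eqref{intro-gain}.

The closest earlier results concern marginals of multipartite states. Kaced \cite{Kaced} showed that the Shannon entropy cone is not closed under polymatroid duality, and Wu, Liu, and Kang \cite{WLK} found a four-variable example. Sun \cite{Sun} and Fanizza \cite{Fanizza} then showed that the Zhang--Yeung inequality \cite{ZY} can fail after conditioning on a quantum system, in Fanizza's case even for separable states. These counterexamples are free to use any joint state. A convolution family is much more constrained: its inputs are independent, and the way they are combined is prescribed. Indeed, we show that at each fixed prime, convolutions obey inequalities that even classical joint distributions violate. Our task is to place arbitrary quantum correlations inside such a family.

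\subsection{Main results}

Let $\cE_r$ be the closed convex cone generated by the conditional entropies $J\mapsto S(\sA_J\mid\sE)$ of finite-dimensional states on $\sA_1\cdots\sA_r\sE$. A linear inequality is balanced if adding a modular function does not affect it. We prove the following.
\begin{itemize}
 \item Fix an odd prime $d$ and weights $q_0,\ldots,q_r$ whose squares have distinct subset sums in $\Z_d$. A balanced inequality holds for all entropy gains over the input $0$ with these weights if and only if it holds on $\cE_r$ (Theorem~\ref{fixed theorem}).

 \item If the prime and the base block may vary, the gains generate exactly the monotone part of $\cE_r$. Equal weights, with all subsets admissible, already suffice (Theorem~\ref{equal theorem}).

 \item The classical gains \eqref{sum-gain} generate the cone of polymatroid duals of Shannon entropy functions (Theorem~\ref{sum theorem}). The classical and quantum cones agree for $r\le3$, and \eqref{intro-inequality} separates them for $r\ge4$. A violation with five inputs exists at every sufficiently large prime (Corollary~\ref{separation}).

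 \item One input of small gain makes the whole family nearly classical. Every gain function $g$ over $\Z_d$ admits a function $g^{\mathrm{cl}}$ of the form \eqref{sum-gain} with
 \begin{equation}
  \max_J|g(J)-g^{\mathrm{cl}}(J)|\le(r+1)(d-1)\min_jg(\{j\})
 \end{equation}
 (Theorem~\ref{small theorem}). For $r\ge5$, the linear growth in $d$ is optimal (Proposition~\ref{sharpness}), and the word ``balanced'' cannot be dropped from the first result.
\end{itemize}

\subsection{Proof method}

Up to a modular function, a conditional entropy is the entropy produced by twirling selected parties of a state. We store the twirling variables as classical labels in the base input, and let the $j$th added input erase the $j$th label. The difficulty is that each added input also acts on the qudits that carry the state. An added input in a computational basis state, for instance, dephases them completely.

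We therefore need encodings whose entropy can still be read off after any subset of the inputs has been added. At a fixed prime, we encode an $n$-dimensional state in the position of one excitation among $n$ qudits, and give the other inputs sparse excitations of the opposite sign. The convolution output determines every excitation, while the discarded systems learn only $O(\log\log n)$ about the encoded position. The added entropy is large, but it is modular up to this error. For equal weights, we use small translates of a discrete Gaussian and a large base block.

The approximation by sums comes from the sets whose squared weights add up to zero. These sets are not admissible, but their characteristic kernels are Fourier transforms of probability distributions. Every input can be completed to such a set by at most $d-1$ copies of any chosen input.

\paragraph{Organization of the paper.}
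Section~\ref{prelim section} recalls what we use from \cite{Goodarzi} and defines the cones. Section~\ref{method section} reduces the realization problem to the construction of encodings. Section~\ref{main section} constructs them and proves the two realization theorems. Section~\ref{comparison section} contains the comparison with classical sums, and Section~\ref{conclusion section} lists the cases that remain open.

\section{Preliminaries}\label{prelim section}

Logarithms are natural, $\Hb$ is the binary entropy, $D(\cdot\Vert\cdot)$ is relative entropy, and $\bar J=[r]\setminus J$. Random variables are finitely supported unless stated otherwise, and $X_J$ denotes the tuple $(X_j)_{j\in J}$. The local dimension $d$ is an odd prime.

\subsection{Weighted convolutions and gain functions}

Let $\omega_d=e^{2\pi i/d}$. For $x=(p,u)$ and $x'=(p',u')$ in $\Z_d^n\times\Z_d^n$, the Weyl operators and the symplectic form are
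\begin{equation}\label{weyl}
 w(p,u)\ket z=\omega_d^{p\cdot(z+u/2)}\ket{z+u},\qquad [x,x']=p\cdot u'-u\cdot p'.
\end{equation}
An $n$-qudit state $\rho$ has characteristic function $\Xi_\rho(x)=\Tr[\rho w(-x)]$ and characteristic kernel $K_\rho(x,x')=\omega_d^{-[x,x']/2}\Xi_\rho(x-x')$.

Consider finitely many $n$-qudit inputs $\rho_i$ with weights $q_i\in\Z_d^\times$. Put $k_i=q_i^2$ and $k_A=\sum_{i\in A}k_i$. A set $A$ is \emph{admissible} if $k_A=c_A^2$ for some $c_A\ne0$. Its convolution $\CA_A$ is then the state with characteristic function $\prod_{i\in A}\Xi_{\rho_i}(q_ix/c_A)$. For an arbitrary set $A$, define
\begin{equation}\label{kernel-product}
 K_A(x,x')=\omega_d^{-k_A[x,x']/2}\prod_{i\in A}\Xi_{\rho_i}(q_i(x-x')),\qquad h(A)=S(d^{-2n}K_A).
\end{equation}
The matrix $K_A$ is the entrywise product of the kernels $K_{\rho_i}(q_ix,q_ix')$, so it is positive semidefinite. We use three facts from \cite[Sections 3 and 4]{Goodarzi}:
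\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=3em]
 \item $S(d^{-2n}K_\rho)=S(\rho)+n\log d$ for every state $\rho$.
 \item $h(A)=S(\CA_A)+n\log d$ whenever $A$ is admissible.
 \item There is a fully separable state $\Omega$, with one party for each input, such that $h(A)=S(\Omega_A)$ for all $A$. Hence $h$ is monotone and submodular.
\end{enumerate}

\begin{definition}[Gain function]
Let the inputs be indexed by the disjoint union of an admissible block $R$ and $[r]$. Their \emph{gain function} is
\begin{equation}
 g(J)=h(R\cup J)-h(R),\qquad J\subseteq[r].
\end{equation}
A function of the form \eqref{sum-gain} is called a \emph{classical gain function}.
\end{definition}

This is the extension of \eqref{intro-gain} constructed in \cite{Goodarzi}. The number $n$ of qudits is always unrestricted.

\subsection{Entropy cones}

Set functions on $[r]$ vanish at $\varnothing$ and carry the maximum norm. A function is \emph{modular} if it has the form $\mu(J)=\sum_{j\in J}\mu_j$. A linear functional is \emph{balanced} if it vanishes on modular functions. The cone generated by a family is its closed convex conic hull. If the family is closed under addition, this is the closure of the set of its positive multiples.

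\begin{definition}
The cone $\cE_r$ is generated by the functions $J\mapsto S(\sA_J\sE)-S(\sE)$ of finite-dimensional states on $\sA_1\cdots\sA_r\sE$, and $\cQ_r$ is the set of monotone functions in $\cE_r$. The cone $\cD_r$ is generated by the functions
\begin{equation}\label{dual-function}
 J\longmapsto\mu(J)+H(\xi_{\bar J})-H(\xi_{[r]}),\qquad\mu_j\ge H(\xi_j),
\end{equation}
where $\xi_1,\ldots,\xi_r$ are jointly distributed random variables.
\end{definition}

The function \eqref{dual-function} is the polymatroid dual of $J\mapsto H(\xi_J)$ with respect to $\mu$. The generators of $\cE_r$ are closed under addition, by taking tensor products. By (G3), applied with $\sE$ equal to the parties in $R$,
\begin{equation}\label{upper-inclusion}
 \text{every gain function lies in }\cQ_r.
\end{equation}

\section{The encoding method}\label{method section}

\subsection{Convolution in the computational basis}

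From now on, the $i$th input is written in the computational basis rescaled by $q_i$. Thus $\rho_i(z,z')=\bra{q_iz}\rho_i\ket{q_iz'}$, and the ket $\ket z$ of that input stands for $\ket{q_iz}$. For tuples $z,z'\in(\Z_d^n)^A$, write $z\sim z'$ if $z_i'-z_i$ does not depend on $i$, and put $y(z)=\sum_{i\in A}k_iz_i$.

\begin{proposition}\label{basis proposition}
If $k_A\ne0$, then
\begin{equation}\label{basis-formula}
 \Gamma_A=\sum_{z\sim z'}\ \prod_{i\in A}\rho_i(z_i,z_i')\ \ket{y(z)}\bra{y(z')}
\end{equation}
is a state, and $h(A)=S(\Gamma_A)+n\log d$.
\end{proposition}

\begin{proof}
Adding $u$ to every $z_i$ adds $k_Au$ to $y(z)$. Hence $z$ is determined by $y(z)$ together with its equivalence class. Relabeling the basis in this way and tracing out the class turns $\bigotimes_i\rho_i$ into $\Gamma_A$, which is therefore a state. By \eqref{weyl},
\begin{equation}
 \prod_{i\in A}\Tr[\rho_iw(q_ip,q_iu)]=\sum_z\omega_d^{p\cdot(y(z)+k_Au/2)}\prod_{i\in A}\rho_i(z_i,z_i+u)=\Tr[\Gamma_Aw(p,k_Au)].
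\end{equation}
The bijection $\theta(p,u)=(p,k_Au)$ multiplies the symplectic form by $k_A$. It follows that $K_A(x,x')=K_{\Gamma_A}(\theta x,\theta x')$, and (G1) completes the proof.
\end{proof}

\subsection{Twirl functions}

\begin{definition}
Let $\tau$ be a finite-dimensional state on $\sA_1\cdots\sA_r\sF$, and let a finite abelian group $G_j$ act on $\sA_j$ by unitary conjugations. Write $x\cdot\tau$ for the action of $x\in G=\prod_jG_j$, and $\cT_J$ for the average over $\prod_{j\in J}G_j$. The associated \emph{twirl function} is $t(J)=S(\cT_J\tau)-S(\tau)$.
\end{definition}

The next statement removes a modular part from a twirl function. It is an analogue of the tightening of almost entropic polymatroids by Mat\'u\v s and Csirmaz \cite{MC}. We use the coding theorem of Holevo and of Schumacher and Westmoreland \cite{Holevo,SW}: for a classical--quantum channel, every rate below the Holevo information of an input distribution is achieved by codes whose maximal error tends to zero.

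\begin{proposition}\label{tightening}
Let $t$ be a twirl function, and suppose $0\le\nu_j\le c_j:=t([r])-t([r]\setminus\{j\})$ for all $j$. Then $t-\nu=\lim_mt_m/m$, where $t_m$ is the twirl function, for the groups $G_j^m$, of a mixture of states $x\cdot\tau^{\otimes m}$ with $x\in G^m$.
\end{proposition}

\begin{proof}
By a diagonal argument, we may assume that each $\nu_j$ is zero or strictly smaller than $c_j$. The channel $x_j\mapsto x_j\cdot\cT_{[r]\setminus\{j\}}\tau$ has Holevo information $c_j$ at the uniform distribution on $G_j$. Choose codes in $G_j^m$ of size $\lceil e^{m\nu_j}\rceil$ with vanishing error for these channels. Let $Z_1,\ldots,Z_r$ be independent uniform codewords, and put $\tau_m=\EE\,Z\cdot\tau^{\otimes m}$.

Fix $J$, and let a system $\mathsf Y$ be prepared in the state $Z_{\bar J}\cdot(\cT_J\tau)^{\otimes m}$. Its average state is $\cT_J\tau_m$, so
\begin{equation}
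 S(\cT_J\tau_m)-mS(\cT_J\tau)=I(Z_{\bar J}:\mathsf Y).
\end{equation}
For $j\in\bar J$, twirling all parties of $\mathsf Y$ other than $j$ produces the channel output for the codeword $Z_j$. Data processing and Fano's inequality give $S(Z_j\mid\mathsf Y)=o(m)$. Hence $0\le S(Z_{\bar J}\mid\mathsf Y)\le\sum_{j\in\bar J}S(Z_j\mid\mathsf Y)=o(m)$, and
\begin{equation}
 S(\cT_J\tau_m)=mS(\cT_J\tau)+m\nu(\bar J)+o(m).
\end{equation}
Subtracting the same identity for $J=\varnothing$ proves the claim.
\end{proof}

Part (i) below is the usual Weyl randomization. It appears in closely related form in \cite[Section 4]{Fanizza}, where the general construction is attributed to Winter.

\begin{proposition}\label{twirl proposition}
\leavevmode
\begin{enumerate}
 \item If $f(J)=S(\sA_J\mid\sE)$, then $f(J)+\sum_{j\in J}\log\dim\sA_j$ is a twirl function.
 \item The cone generated by twirl functions contains $\cQ_r$.
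\end{enumerate}
\end{proposition}

\begin{proof}
Purify the state by a system $\sF$, and let $\tau$ be the marginal on $\sA_1\cdots\sA_r\sF$. Let $G_j$ act by the shift and phase operators of $\sA_j$. Then $\cT_J$ replaces $\sA_J$ by a maximally mixed state. Since $S(\sA_{\bar J}\sF)=S(\sA_J\sE)$, this proves (i).

Now apply Proposition~\ref{tightening} with $\nu_j=\min\{c_j,\log\dim\sA_j\}$. It shows that the cone generated by twirl functions contains
\begin{equation}
 f^+(J)=f(J)+\sum_{j\in J}\max\big\{0,\,f([r]\setminus\{j\})-f([r])\big\}.
\end{equation}
The map $f\mapsto f^+$ is continuous and positively homogeneous, so this cone contains $f^+$ for every $f\in\cE_r$. For monotone $f$ we have $f^+=f$.
\end{proof}

\subsection{Classical labels}

Fix a prime and weights such that $k_{R\cup J}\ne0$ for all $J\subseteq[r]$. Distinguish an input $0\in R$, and fix $n$-qudit states $\sigma_i$ for all $i\ne0$. Let $\Phi_J(\beta)$ be the state $\Gamma_{R\cup J}$ obtained with $\beta$ as input $0$ and $\sigma_i$ as input $i$. Each $\Phi_J$ is a quantum channel.

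\begin{proposition}\label{label proposition}
Let $(\beta_x)_{x\in G}$ be $n$-qudit states, and let $\beta_{J,x}$ be the average of $\beta_x$ over the coordinates $x_j$ with $j\in J$. Then, with $x$ uniform on $G$, the function
\begin{equation}\label{label-function}
 J\longmapsto\EE_xS(\Phi_J(\beta_{J,x}))-\EE_xS(\Phi_\varnothing(\beta_x))
\end{equation}
is a limit of gain functions with the given prime, weights, and base block.
\end{proposition}

\begin{proof}
Adjoin $r$ label registers of $m$ qudits each to every input. Choose maps $\pi_j:\Z_d^m\to G_j$ whose fibers differ in size by at most one. For $u=(u_1,\ldots,u_r)$ uniform on $(\Z_d^m)^r$, put $\pi(u)=(\pi_j(u_j))_j$, and take
\begin{equation}
 \rho_0=\EE_u\,\proj u\otimes\beta_{\pi(u)}.
\end{equation}
Every other input is the product of $\sigma_i$ with a state of the labels. For $j\in[r]$, the $j$th label of input $j$ is maximally mixed. All remaining labels are in the state $\ket0$.

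The map \eqref{basis-formula} acts separately on the labels and on the original qudits. In $\Gamma_{R\cup J}$, the $j$th label equals $k_0u_j$ if $j\notin J$. The labels in $J$ are uniform and independent of $u$. Therefore
\begin{equation}
 S(\Gamma_{R\cup J})=rm\log d+\EE\,S\Big(\Phi_J\big(\EE[\beta_{\pi(u)}\mid u_{\bar J}]\big)\Big).
\end{equation}
The first term cancels in the gain. The variables $\pi_j(u_j)$ are independent and become uniform as $m\to\infty$, so the gain converges to \eqref{label-function}.
\end{proof}

\section{The cone of quantum convolution entropy}\label{main section}

\subsection{A fixed prime and fixed weights}

We call $q_0,\ldots,q_r$ \emph{separated} if the $2^{r+1}$ sums $k_A$, $A\subseteq\{0,\ldots,r\}$, are distinct in $\Z_d$.

\begin{theorem}\label{fixed theorem}
Fix an odd prime $d$ and separated weights $q_0,\ldots,q_r$, and let $R=\{0\}$. For every conditional entropy function $f(J)=S(\sA_J\mid\sE)$, there are gain functions $g_m$ with these weights and modular functions $\mu_m$ such that
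\begin{equation}\label{fixed-approximation}
 g_m=mf+\mu_m+O(\log m),\qquad m\to\infty.
\end{equation}
Consequently, a balanced linear functional is nonnegative on all gain functions with these weights if and only if it is nonnegative on $\cE_r$.
\end{theorem}

\begin{remark}\label{weights remark}
For fixed $r$, all but an $O(1/d)$ fraction of weight vectors are separated. For every sufficiently large $d$, there are also separated weights for which all nonempty subsets are admissible. To see this, start with $k_0=1$, and suppose that $k_0,\ldots,k_{j-1}$ have been chosen, with set of subset sums $\Sigma$. By Weil's bound for character sums \cite[Theorem 5.41]{LN}, there are $2^{-|\Sigma|}d+O_j(\sqrt d)$ elements $k$ such that $k+s$ is a nonzero square for every $s\in\Sigma$. Any such $k$ outside $\Sigma-\Sigma$ can serve as $k_j$. For these weights, every value of a gain function is a difference of physical convolution entropies.
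\end{remark}

The encoding below uses the asymmetry between adding and subtracting a basis vector, which also underlies the simplex examples for sums and differences \cite{HRY}. That suitable environment states help quantum information pass a beam splitter is known from \cite{LPGH,WJ} for bosonic modes and from \cite{BJ} for qudits. Here we need the output entropy for all subsets of the inputs at once.

\begin{proposition}[Single-excitation encoding]\label{excitation}
Let the weights be separated, $R=\{0\}$, $n\ge3$, and $\eps=1/\log n$. Define an isometry $V:\C^n\to(\C^d)^{\otimes n}$ by $V\ket a=\ket{-e_a}$, where $e_1,\ldots,e_n$ is the standard basis of $\Z_d^n$. Let every $\sigma_j$ be the pure state
\begin{equation}
 \ket\psi=\big(\sqrt{1-\eps}\,\ket0+\sqrt\eps\,\ket1\big)^{\otimes n}.
\end{equation}
Then, for every state $\tau$ on $\C^n$ and every $J\subseteq[r]$,
\begin{equation}\label{excitation-bound}
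 0\le S\big(\Phi_J(V\tau V^\dagger)\big)-S(\tau)-|J|\,n\Hb(\eps)\le|J|(\log\log n+2).
\end{equation}
\end{proposition}

\begin{proof}
The inputs are supported on tuples with $z_0=-e_a$ and $z_j=b_j\in\{0,1\}^n$ for $j\in J$. Since the weights are separated, the map $(c_0,c_J)\mapsto-k_0c_0+\sum_{j\in J}k_jc_j$ is injective on zero--one vectors. Applying this in each coordinate shows that $y(z)$ determines $a$ and all the $b_j$.

The equivalence class of $z$ is recorded by $T=(T_j)_{j\in J}$, where $T_j=z_j-z_0=b_j+e_a$. Relabel the output basis by $(T,a)$. Up to zero rows and columns, \eqref{basis-formula} becomes
\begin{equation}\label{excitation-blocks}
 \Gamma=\bigoplus_TM_T\tau M_T,\qquad M_T=\sum_a\prod_{j\in J}\psi(T_j-e_a)\,\proj a,\qquad\sum_TM_T^2=I.
\end{equation}
The diagonal of $\Gamma$ is the law of $(T,a)$, where $a$ has law $\diag\tau$, each $b_j$ has law $P=\psi^2$, and $a$ and the $b_j$ are independent. Its entropy is $H(a)+|J|n\Hb(\eps)$.

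The channel $\tau\mapsto\Gamma$ sends $\diag\tau$ to $\diag\Gamma$. Data processing therefore gives
\begin{equation}
 H(a)+|J|n\Hb(\eps)-S(\Gamma)=D(\Gamma\Vert\diag\Gamma)\le D(\tau\Vert\diag\tau)=H(a)-S(\tau),
\end{equation}
which is the lower bound.

For the upper bound, $M_T\tau M_T$ has the same spectrum as $\tau^{1/2}M_T^2\tau^{1/2}$, and the latter operators add up to $\tau$. By concavity, the normalized blocks in \eqref{excitation-blocks} have average entropy at most $S(\tau)$. Hence
\begin{equation}
 S(\Gamma)\le S(\tau)+H(T)\le S(\tau)+\sum_{j\in J}\big(n\Hb(\eps)+I(a:T_j)\big).
\end{equation}
Let $P_a$ be the law of $b+e_a$ for $b$ of law $P$, and put $Q=\frac12P+\frac1{2n}\sum_aP_a$. If the $a$th coordinate of $b$ is zero, then $P_a/P=(1-\eps)/\eps$ at the point $b+e_a$, so $P_a/Q\le2/\eps$ there. The other case has probability $\eps$, and in it $P_a/Q\le2n$. Thus
\begin{equation}
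 I(a:T_j)\le\max_aD(P_a\Vert Q)\le\log(2/\eps)+\eps\log n\le\log\log n+2,
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed theorem}]
By Proposition~\ref{twirl proposition}(i), $f$ differs by a modular function from the twirl function $t$ of a state $\tau$. Enlarging $\sF$ if necessary, assume that $\tau$ acts on a space of dimension $n_0\ge3$. Apply Proposition~\ref{excitation} with $n=n_0^m$, and set
\begin{equation}
 \beta_x=V(x\cdot\tau^{\otimes m})V^\dagger,\qquad x\in G^m.
\end{equation}
Then $\beta_{J,x}=V(x\cdot(\cT_J\tau)^{\otimes m})V^\dagger$, and \eqref{excitation-bound} gives, uniformly in $x$,
\begin{equation}
 S(\Phi_J(\beta_{J,x}))=mS(\cT_J\tau)+|J|\,n\Hb(\eps)+O(\log m).
\end{equation}
Separation ensures $k_{R\cup J}\ne0$, so Proposition~\ref{label proposition} yields \eqref{fixed-approximation}.

If a balanced functional $\cL$ is nonnegative on these gain functions, then $\cL(f)=\lim_m\cL(g_m)/m\ge0$. The converse follows from \eqref{upper-inclusion}.
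\end{proof}

\subsection{Equal weights and the exact cone}

Letting the prime and the base block grow removes the modular term, and allows all weights to be equal.

\begin{theorem}\label{equal theorem}
The cone generated by all gain functions on $[r]$, over all odd primes, weights, and base blocks, is $\cQ_r$. The same cone is generated by those families in which every weight is $1$ and every nonempty subset is admissible.
\end{theorem}

The encoding is a lattice version of the familiar replacement of a single photon by a weak coherent state; see, for example, \cite{AL}.

\begin{proposition}[Gaussian encoding]\label{gaussian}
Let $\mathcal N$ be a finite set of finitely supported probability measures on the unit sphere of $\RR^n$, each invariant under $\alpha\mapsto-\alpha$, and let $\delta>0$. There exist a base block $R$ and a prime $d$ for which unit weights make all nonempty subsets of $R\cup[r]$ admissible, $n$-qudit states $\sigma_i$ and $\beta^\alpha$, and constants $\eps>0$ and $c$, such that
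\begin{equation}\label{gaussian-bound}
 \Big|S\big(\Phi_J(\EE_\nu\beta^\alpha)\big)-c-\eps\,S\big(\EE_\nu\alpha\alpha^{\mathsf T}\big)\Big|\le\delta\eps,\qquad\nu\in\mathcal N,\quad J\subseteq[r].
\end{equation}
\end{proposition}

\begin{proof}
We first work on $\ell^2(\Z^n)$. With unit weights, \eqref{basis-formula} still defines a channel there, since a tuple is determined by its sum and its class. Let $N=|R|$, $\ell=N+|J|$, and $s>0$. Let every $\sigma_i$ be given by the unit vector $\psi(z)\propto e^{-|z|^2/s^2}$. Let $\beta^\alpha$ be its translate by $v_\alpha=\lfloor s\sqrt{N\eps}\,\alpha\rfloor$, rounded coordinatewise.

For the untranslated inputs, use the identity
\begin{equation}
 \sum_i|z_i|^2=\frac{|y(z)|^2}\ell+\frac1\ell\sum_{i<i'}|z_i-z_{i'}|^2.
\end{equation}
On each equivalence class, the last term is constant and $y(z)$ runs through a coset of $\ell\Z^n$. Translating input $0$ translates the output by the same vector. Hence
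\begin{equation}
 \Phi_J(\beta^\alpha)=\sum_{b\in\Z_\ell^n}\pi(b-v_\alpha)\,\proj{\gamma_{b,\alpha}}.
\end{equation}
Here $\gamma_{b,\alpha}$ is the unit vector proportional to $e^{-|y-v_\alpha|^2/(\ell s^2)}$ on the coset $y\equiv b$, and $\pi$ is the law modulo $\ell$ of a sum of $\ell$ independent samples from $\psi^2$. As $s\to\infty$, convergence of Riemann sums shows that $\pi$ becomes uniform and that
\begin{equation}
 \langle\gamma_{b,\alpha}|\gamma_{b,\alpha'}\rangle\longrightarrow\exp\Big(-\frac{N\eps}\ell(1-\alpha\cdot\alpha')\Big).
\end{equation}
Different cosets are orthogonal, and a finite mixture of pure states has the same nonzero spectrum as its weighted Gram matrix. Therefore
\begin{equation}\label{gaussian-limit}
 \lim_{s\to\infty}S\big(\Phi_J(\EE_\nu\beta^\alpha)\big)=n\log\ell+F_{N\eps/\ell}(\nu),
\end{equation}
where $F_\eps(\nu)$ is the entropy of the matrix $\big[\sqrt{\nu(\alpha)\nu(\alpha')}\,e^{-\eps(1-\alpha\cdot\alpha')}\big]_{\alpha,\alpha'}$. As $N\to\infty$, the right side of \eqref{gaussian-limit} is $n\log N+F_\eps(\nu)+o(1)$ for every $J$.

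Next, $F_\eps(\nu)$ is the entropy of the $\nu$-mixture of the unit vectors $e^{-\eps/2}\bigoplus_{l\ge0}\sqrt{\eps^l/l!}\,\alpha^{\otimes l}$. By the symmetry of $\nu$, this mixture is the direct sum of its parts with $l$ even and with $l$ odd. The odd part has weight $\lambda=e^{-\eps}\sinh\eps=\eps+O(\eps^2)$. The normalized odd and even components have inner products
\begin{equation}
 \frac{\sinh(\eps\,\alpha\cdot\alpha')}{\sinh\eps}=\alpha\cdot\alpha'+O(\eps^2),\qquad\frac{\cosh(\eps\,\alpha\cdot\alpha')}{\cosh\eps}=1+O(\eps^2).
\end{equation}
The Gram matrices have fixed size, so Fannes' inequality gives
\begin{equation}
 F_\eps(\nu)=\Hb(\lambda)+\eps\,S\big(\EE_\nu\alpha\alpha^{\mathsf T}\big)+O\big(\eps^2\log(1/\eps)\big).
\end{equation}
Choose $\eps$ small, then $N$ large, and then $s$ large. This proves \eqref{gaussian-bound} on $\ell^2(\Z^n)$, with $\delta/2$ in place of $\delta$ and $c=n\log N+\Hb(\lambda)$.

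Finally, truncate $\psi$ to a large cube and renormalize. As the cube grows, the outputs converge in trace norm, and their expectations of $|y|^2$ remain bounded. Entropy is continuous on the states of bounded energy for any Hamiltonian whose partition function is finite at every temperature \cite{Wehrl}, and $|y|^2$ is such a Hamiltonian. Thus \eqref{gaussian-bound} holds for some finitely supported inputs. For all large $d$, reduction modulo $d$ creates no new coincidences among the finitely many sums and differences in \eqref{basis-formula}, so the entropies are unchanged. By Dirichlet's theorem we may take $d\equiv1\pmod{8(N+r)!}$. Quadratic reciprocity then makes each of $1,\ldots,N+r$ a nonzero square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{equal theorem}]
By \eqref{upper-inclusion} and Proposition~\ref{twirl proposition}(ii), it suffices to approximate the twirl function $t$ of a state $\tau$. The affine map
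\begin{equation}
 \tau\longmapsto\tau^{\RR}=\frac12\begin{pmatrix}\operatorname{Re}\tau&-\operatorname{Im}\tau\\ \operatorname{Im}\tau&\operatorname{Re}\tau\end{pmatrix}
\end{equation}
produces real density matrices and adds $\log2$ to the entropy. By the spectral theorem, each $(x\cdot\tau)^{\RR}$ equals $\EE_{\nu_x}\alpha\alpha^{\mathsf T}$ for a symmetric, finitely supported measure $\nu_x$ on the unit sphere. Let $\nu_{J,x}$ be the average of $\nu_x$ over the coordinates in $J$. Its second-moment matrix is $(x\cdot\cT_J\tau)^{\RR}$, which has entropy $S(\cT_J\tau)+\log2$.

Apply Proposition~\ref{gaussian} to the measures $\nu_{J,x}$, and Proposition~\ref{label proposition} to $\beta_x=\EE_{\nu_x}\beta^\alpha$. We obtain a gain function $g$ of the required kind with $\|g/\eps-t\|\le3\delta$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\section{Comparison with classical sums}\label{comparison section}

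\subsection{The cone of classical gains}

The two entropy identities in the next proof are familiar from multiple-access channels, and Abbe \cite{Abbe} used versions of them to relate such channels to entropic matroids. Proposition~\ref{tightening} turns them into an equality of cones.

\begin{theorem}\label{sum theorem}
The classical gain functions on $[r]$ generate $\cD_r$. For each fixed $d$, the groups $\Z_d^n$ suffice.
\end{theorem}

\begin{proof}
Put $Y=X_0+\cdots+X_r$. By independence, the function \eqref{sum-gain} satisfies
\begin{equation}
 g(J)=I(X_J:Y\mid X_{\bar J})=\sum_{j\in J}H(X_j)+H(X_{\bar J}\mid Y)-H(X_{[r]}\mid Y).
\end{equation}
This is the average over $y$ of the functions \eqref{dual-function} in which $\xi$ has the law of $X_{[r]}$ given $Y=y$, and $\mu_j=H(X_j\mid Y=y)+I(X_j:Y)$. Thus $g\in\cD_r$.

Conversely, consider \eqref{dual-function}. We may assume that $\xi_j$ takes values in $G_j=\Z_d^{n_j}$, with $\log|G_j|\ge\mu_j$. Let $X_0=\xi\in\prod_jG_j$, and let $X_j$ be uniform on the factor $G_j$. The classical gain function is
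\begin{equation}
 t(J)=\sum_{j\in J}\log|G_j|+H(\xi_{\bar J})-H(\xi_{[r]}).
\end{equation}
It is also the twirl function of a diagonal state under translations, with $c_j=\log|G_j|-H(\xi_j)$. Apply Proposition~\ref{tightening} with $\nu_j=\log|G_j|-\mu_j$. The states it produces are again diagonal, so each $t_m$ is a classical gain function, and $t_m/m$ converges to \eqref{dual-function}.
\end{proof}

\subsection{An inequality for sums that fails for quantum convolution}

For $r\ge4$, let $\Lambda$ be the deficit in \eqref{intro-inequality}:
\begin{equation}\label{Lambda}
 \Lambda(g)=g_{13}+g_{23}+3g_{14}+3g_{24}+3g_{34}-g_3-4g_4-g_{12}-g_{124}-2g_{134}-2g_{234}.
\end{equation}
This functional is balanced, and its coefficients add up to zero. For $r=4$, its value on \eqref{dual-function} is
\begin{equation}\label{ZY}
\begin{split}
 2I(\xi_1:\xi_2\mid\xi_3)&+I(\xi_1:\xi_3\mid\xi_2)+I(\xi_2:\xi_3\mid\xi_1)\\
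 &+I(\xi_1:\xi_2\mid\xi_4)+I(\xi_3:\xi_4)-I(\xi_1:\xi_2),
\end{split}
\end{equation}
which is nonnegative by the Zhang--Yeung inequality \cite{ZY}. On the other hand, Wu, Liu, and Kang \cite{WLK} found random variables $\zeta_1,\ldots,\zeta_4$ such that
\begin{equation}\label{WLK}
 \Lambda(f_*)<0,\qquad f_*(J)=H(\zeta_J).
\end{equation}
In the labeling of \cite[Remark 1]{Sun}, where the sign is certified exactly, the outcomes
\[
 0000,\ 1000,\ 1001,\ 1100,\ 2000,\ 0110,\ 1110,\ 2010,\ 2110,\ 2112
\]
have probabilities proportional to $5,1,240,3,1,5,1,3,1,240$, and $\Lambda(f_*)\approx-2.88\cdot10^{-4}$. For $r>4$, we take $\zeta_5,\ldots,\zeta_r$ constant. In all cases $f_*\in\cQ_r$.

\begin{corollary}\label{separation}
\leavevmode
\begin{enumerate}
 \item Inequality \eqref{intro-inequality} holds for independent random variables in every abelian group.
 \item For every sufficiently large prime $d$, it fails for some five states and some weights for which all nonempty subsets are admissible.
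 \item It also fails for some prime and some base block when all weights are $1$ and all nonempty subsets are admissible.
 \item For $r\le3$, both $\cD_r$ and $\cQ_r$ are the cone of all polymatroids. In this range, every linear inequality for classical gains holds for quantum convolution.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{sum theorem} and \eqref{ZY}. Part (ii) follows from \eqref{WLK}, Theorem~\ref{fixed theorem}, and Remark~\ref{weights remark}. Part (iii) follows from \eqref{WLK} and Theorem~\ref{equal theorem}.

For (iv), take weights with all nonempty subsets admissible. By \eqref{basis-formula}, diagonal inputs then realize every classical gain function on $\Z_d^n$, so $\cD_r\subseteq\cQ_r$. Every member of $\cQ_r$ is a polymatroid by strong subadditivity. Finally, let $g$ be a polymatroid and $\mu_j=g(\{j\})$. Then $f(J)=\mu(J)+g(\bar J)-g([r])$ is a polymatroid with $f(\{j\})\le\mu_j$, and $g(J)=\mu(J)+f(\bar J)-f([r])$. Every polymatroid on at most three elements is a limit of Shannon entropy functions \cite{ZY97}. Approximating $f$ in this way, and replacing $\mu_j$ by $\max\{\mu_j,H(\xi_j)\}$, shows that $g\in\cD_r$.
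\end{proof}

\subsection{Inputs of small gain and optimal coefficients}

In the proof of Theorem~\ref{fixed theorem}, every added input contributes a large amount of entropy. At a fixed prime, some contribution from each input is unavoidable. The proof below uses a many-input form of Werner's observation that two quantum states can be convolved into a probability distribution on phase space \cite{Werner}.

\begin{theorem}\label{small theorem}
Consider any inputs and weights over $\Z_d$, and fix $j\in[r]$. There are independent random variables $X_0,\ldots,X_r$ in $\Z_d^{2n}$ such that, for all $J\subseteq[r]$,
\begin{equation}\label{small-bound}
 0\le H\Big(X_0+\sum_{i\in J}X_i\Big)-h(R\cup J)\le(|J|+1)(d-1)\,g(\{j\}).
\end{equation}
In particular,
\begin{equation}\label{small-distance}
 \dist(g,\cD_r)\le(r+1)(d-1)\min_jg(\{j\}),
\end{equation}
and, for $r\ge5$,
\begin{equation}\label{new-inequality}
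 \Lambda(g)+33(d-1)\,g(\{5\})\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Enlarge the family by new copies of the input $\rho_j$, each of weight $q_j$. Since $k_j\ne0$, we can form disjoint sets $A_0,\ldots,A_r$ with $k_{A_i}=0$, where $A_0$ consists of $R$ and at most $d-1$ new copies, and $A_i$ consists of $i$ and at most $d-1$ new copies for $i\ge1$.

By \eqref{kernel-product}, $K_{A_i}(x,x')$ depends only on $x-x'$. It is positive semidefinite with unit diagonal, so it is the Fourier transform of a probability distribution on $\Z_d^{2n}$. The values of this distribution are the eigenvalues of $d^{-2n}K_{A_i}$. Let the $X_i$ be independent with these distributions. Entrywise multiplication of the kernels corresponds to addition of the variables, and hence
\begin{equation}
 H\Big(X_0+\sum_{i\in J}X_i\Big)=h\Big(A_0\cup\bigcup_{i\in J}A_i\Big).
\end{equation}
The set on the right consists of $R\cup J$ and at most $(|J|+1)(d-1)$ new copies. By (G3) for the enlarged family, adding one copy to a set containing $R$ increases $h$ by an amount between $0$ and $g(\{j\})$. This proves \eqref{small-bound}, and \eqref{small-distance} follows from Theorem~\ref{sum theorem}.

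For \eqref{new-inequality}, take $j=5$ and apply Corollary~\ref{separation}(i) to the $X_i$. The positive coefficients in \eqref{Lambda} add up to $11$ and belong to sets of size two. Use the upper bound in \eqref{small-bound} for these sets and the lower bound for the others.
\end{proof}

The Shannon entropy function $f_*$ violates \eqref{new-inequality} for every $d$. Thus, for $r\ge5$, each prime has a convolution inequality that does not follow from the existence of a separable state as in (G3). In this range, no single prime suffices in Theorem~\ref{equal theorem}, and balance is necessary in Theorem~\ref{fixed theorem}.

Our last result shows that the coefficients must grow linearly in $d$. Its encoding is a finite version of the transmission of grid states through a beam splitter, due to Wang and Jiang \cite{WJ}.

\begin{proposition}[Sharpness]\label{sharpness}
Let $r\ge5$. There are $c,C>0$ such that, for every sufficiently large prime $d$, some gain function over $\Z_d$ with $R=\{0\}$ and weights $(1,2,\ldots,2)$ satisfies
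\begin{equation}
 \Lambda(g)\le-c,\qquad g(\{5\})\le C/d.
\end{equation}
Hence the factor $d-1$ cannot be replaced by $o(d)$ in \eqref{small-distance} or in \eqref{new-inequality}.
\end{proposition}

\begin{proof}
By \eqref{WLK} and Proposition~\ref{twirl proposition}(i), there is a twirl function $t$ with $\Lambda(t)<0$ and $G_5$ trivial, so that $t(\{5\})=0$. Enlarging the systems before twirling changes $t$ only by a modular function, so we may assume that its state $\tau_0$ acts on $(\C^4)^{\otimes n}$. By continuity, we may also assume that $\tau_0$ has full rank. Below, $\tau$ ranges over the finitely many full-rank states $x\cdot\cT_J\tau_0$, and implied constants do not depend on $d$.

Put $M=\lfloor d/20\rfloor$ and $L=\lfloor\sqrt M\rfloor$. Let $p$ be the threefold convolution of the uniform distribution on $\{0,\ldots,M-1\}$, and let $\psi(z)\propto\max\{L-|z|,0\}$ be a unit vector. Take each $\sigma_j$ to be the pure state $\psi^{\otimes n}$, and encode $\tau$ as
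\begin{equation}
 \beta(\tau)=\sum_{v\in\Z^n}p^{\otimes n}(v)\sum_{a,a'\in\{0,1,2,3\}^n}\tau(a,a')\,\ket{a+4v}\bra{a'+4v}.
\end{equation}
Then $S(\Phi_\varnothing(\beta(\tau)))=nH(p)+S(\tau)$.

Let $l=|J|$. In \eqref{basis-formula}, substitute $z_j=b_j+a$, $z_j'=b_j+a'$, and $s=v+\sum_jb_j$. Since $k_0=1$ and $k_j=4$, the output indices are $(1+4l)a+4s$ and $(1+4l)a'+4s$. These integers lie in an interval of length less than $d$ in each coordinate, and the first determines $(a,s)$. Thus, after relabeling,
\begin{equation}\label{grid-output}
 \Phi_J(\beta(\tau))=\bigoplus_{s\in\Z^n}\Big[\tau(a,a')\prod_{i=1}^n\big(p*\varphi_{a_i,a_i'}^{*l}\big)(s_i)\Big]_{a,a'},\qquad\varphi_{e,e'}(b)=\psi(b+e)\psi(b+e').
\end{equation}

Each $\varphi_{e,e'}$ is nonnegative, supported on $|b|=O(L)$, and symmetric about $-(e+e')/2$. Its mass is $1-\frac12\|\psi(\cdot+e)-\psi(\cdot+e')\|_2^2=1-O(L^{-2})$. Hence $\varphi_{e,e'}^{*l}$ has mass $1-O(L^{-2})$, first moment $O(1)$, and second moment $O(L^2)$. The function $p$ and its first and second differences are bounded by $M^{-1}$, $2M^{-2}$, and $4M^{-3}$. The discrete Taylor formula now gives
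\begin{equation}\label{grid-pointwise}
 \big\|p*\varphi_{e,e'}^{*l}-p\big\|_\infty=O\big(L^{-2}M^{-1}+M^{-2}+L^2M^{-3}\big)=O(M^{-2}).
\end{equation}
Only $O(M^n)$ values of $s$ occur. Therefore \eqref{grid-output} is within $O(1/d)$ of $p^{\otimes n}\otimes\tau$ in trace norm, and Fannes' inequality yields
\begin{equation}\label{grid-two-sided}
 S(\Phi_J(\beta(\tau)))=nH(p)+S(\tau)+O(d^{-1}\log d).
\end{equation}

We next remove the logarithm from the upper bound. The marginal of \eqref{grid-output} on the register $a$ is within $O(1/d)$ of the full-rank state $\tau$, so its entropy is $S(\tau)+O(1/d)$. The marginal law $p'$ of one coordinate $s_i$ satisfies $\|p'-p\|_\infty=O(M^{-2})$ by \eqref{grid-pointwise}. With $\eta(u)=-u\log u$, we have
\begin{equation}
 H(p')-H(p)=\frac1M\sum_{b\in\Z}\big[\eta(Mp'(b))-\eta(Mp(b))\big].
\end{equation}
On the support of $p$, concavity bounds each summand above by $O(M^{-1})\,|1+\log(Mp(b))|$. There we have $1\ge Mp(b)\ge\frac15(\delta_b/M)^2$, where $\delta_b=1+\min\{b,3M-3-b\}$. Indeed, $p$ is symmetric and unimodal, and equals $\binom{b+2}2M^{-3}$ for $0\le b<M$. It follows that these summands add up to at most $O(1)$. Outside the support of $p$, there are $O(L)$ nonzero summands, each $O(M^{-1}\log M)$. Thus $H(p')\le H(p)+O(1/d)$, and subadditivity gives
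\begin{equation}\label{grid-upper}
 S(\Phi_J(\beta(\tau)))\le nH(p)+S(\tau)+O(1/d).
\end{equation}

Apply Proposition~\ref{label proposition} to $\beta_x=\beta(x\cdot\tau_0)$, and choose a gain function $g$ within $1/d$ of \eqref{label-function}. By \eqref{grid-two-sided}, $\Lambda(g)=\Lambda(t)+o(1)$. By \eqref{grid-upper}, $g(\{5\})\le t(\{5\})+O(1/d)=O(1/d)$. Finally, $\Lambda$ is nonnegative on $\cD_r$, and the absolute values of its coefficients add up to $22$. Hence $\dist(g,\cD_r)\ge c/22$.
\end{proof}

For primes $d\equiv1\pmod{8(4r+1)!}$, all nonempty subsets in this construction are admissible. The optimality therefore persists for physical convolutions.

\section{Conclusion}\label{conclusion section}

Sums and quantum convolutions share the polymatroid axioms, and with at most three added inputs their entropy gains satisfy no other linear inequalities. With four or more, sums are governed by the duals of information inequalities, while convolutions are governed by the inequalities for conditional von Neumann entropy. Our theorems identify these cones with one another. They do not list their inequalities, which would require a description of $\cE_r$ and of the Shannon entropy cone. The counterexamples are obtained by limiting arguments, and we have not tried to minimize the number of qudits.

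Two restrictions remain. Theorem~\ref{fixed theorem} needs separated weights, which forces $d\ge2^{r+1}$, and Theorem~\ref{equal theorem} lets both the base block and the prime grow. We do not know whether \eqref{intro-inequality} can fail for exactly five equally weighted inputs, or for qutrits. It would also be interesting to describe the full cone at a fixed prime, whose unbalanced inequalities include \eqref{new-inequality}.

\end{document}
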